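\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RES}{\mathrm{RES}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\SEC}{\mathrm{SEC}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tour}{\mathrm{tour}}
\newcommand{\route}{\mathrm{route}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Frugal Mechanisms for Delivery with Unit-Capacity Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a truthful mechanism must overpay, in the worst case, to have $m$ packages delivered in an undirected graph by $k\ge2$ selfish agents. Each agent has unit capacity, a public position and a private rate of energy consumption. Bärtschi, Graf and Penna introduced this setting and bounded the payments for certain instances with one package.

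Let $\mu=\min\{k,m\}$. We give a deterministic polynomial-time truthful mechanism with voluntary participation that pays $\bigO(\sqrt\mu)$ times the cost of the best solution avoiding the agents of the optimum. The bound also holds against a more demanding benchmark, the cheapest competitive outcome of a first-price auction with subadditive bids. It is optimal up to a constant factor, even for randomized mechanisms with unlimited running time.

Saving money turns out to conflict with saving energy, and we find the trade-off. For every fixed rational $\theta\in(0,1/2]$, our mechanism can be tuned to approximate the optimum energy within $\bigO(\mu^\theta)$ while overpaying by a factor of $\bigO(\mu^{1-\theta})$. For every truthful mechanism with voluntary participation, the product of the two worst-case ratios is $\Omega(\mu)$.
\end{abstract}

\section{Introduction}

A company that hires independent couriers has two quantities to watch: the energy which the couriers spend, and the money which they are paid. If only the couriers know their own costs, the two can be far apart, because each courier must be paid enough to make lying unattractive.

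Bärtschi, Graf and Penna~\cite{BGP} formulated this problem and asked for mechanisms that are truthful, energy-efficient and \emph{frugal}. They obtained approximation guarantees for any number of packages. Their bounds on the payments, however, are for a single package, and require an optimum in which the package changes hands. We are not aware of a frugality bound for several packages. This leaves three questions:
\begin{enumerate}
\item By what factor must a truthful mechanism overpay?
\item Can one mechanism keep both the payments and the energy low?
\item Can the best guarantees be reached in polynomial time?
\end{enumerate}

\subparagraph{Our model.}
We use the model of~\cite{BGP}. The network is a connected undirected graph $G$ with positive rational edge lengths and shortest-path distances $\dist$. Package $j\in\{1,\dots,m\}$ must be brought from a node $s_j$ to a node $t_j\ne s_j$. Each of $k\ge2$ agents has a starting node $p_i$ and a \emph{weight} $w_i>0$, and holds at most one package at any moment. A package may be left at a node and collected later, possibly by another agent. Agents need not return. If agent $i$ travels a distance $d_i(x)$ in a solution $x$, the energy of $x$ is $\cost(x,w)=\sum_i w_id_i(x)$. We say that $x$ \emph{uses} $i$ if $d_i(x)>0$. The minimum energy is $\OPT(w)$, and throughout
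\[
\mu:=\min\{k,m\}.
\]

\subparagraph{Mechanism design.}
The weights are private and everything else is public. A mechanism receives reported weights and returns a solution and payments. We always require truthfulness and voluntary participation, and we measure two worst-case ratios.
\begin{itemize}
\item The \emph{approximation ratio} compares the energy of the solution with $\OPT$.
\item The \emph{frugality ratio} compares the total payment with a benchmark.
\end{itemize}
The optimum itself cannot be the benchmark, since an agent without serious competitors can extract arbitrarily more than her cost (cf.~\cite[Example~1]{BGP}). The literature has two standard alternatives. One is the cost $\SEC$ of the best solution that avoids all agents of the optimum~\cite{AT07,Tal}. The other is the price $\EQ$ of the cheapest competitive outcome of a first-price auction~\cite{KKT}. We add a third: the least cost $\RES$ of reserving enough mileage to cope with the absence of any one agent.

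\subparagraph{Our results.}
In Section~\ref{sec:prelim} we define the benchmarks and prove $\RES\le25\,\EQ\le25\,\SEC$. Our upper bounds are relative to $\RES$ and our lower bounds are relative to $\SEC$, so all results hold for all three.

In Sections~\ref{sec:mech} and~\ref{sec:upper} we construct, for every fixed rational $\theta\in(0,1/2]$, a deterministic polynomial-time mechanism with
\[
\text{approximation ratio }\bigO(\mu^{\theta})\qquad\text{and}\qquad\text{frugality ratio }\bigO(\mu^{1-\theta})
\]
(Theorems~\ref{th:truthful} and~\ref{th:frugal}). Neither ratio depends on the weights or on the graph. The solutions against which we compare may use handovers.

In Section~\ref{sec:lower} we show that every mechanism has frugality ratio $\Omega(\sqrt\mu)$, and that the product of its two ratios is $\Omega(\mu)$ (Theorem~\ref{th:lower}). This holds on paths, for randomized mechanisms, and regardless of running time.

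Thus the optimal frugality ratio of delivery is $\Theta(\sqrt\mu)$. Among mechanisms with approximation ratio $\bigO(\mu^\theta)$, for fixed $\theta$ as above, it is $\Theta(\mu^{1-\theta})$. Neither randomization nor exponential time changes these orders. In particular, every mechanism with an absolute constant approximation ratio, including exact VCG, overpays by a linear factor on some instances.

\subparagraph{Related work.}
Delivery by heterogeneous agents was introduced in~\cite{STACS}, where it is shown to be NP-hard and where the benefit of handovers is bounded. The mechanisms of~\cite{BGP} have approximation ratio $4w_{\max}/w_{\min}$ in polynomial time, or an absolute constant ratio in time exponential in $m$. Without incentives, Erlebach, Luo and Zhang~\cite{ELZ} recently gave a constant-factor approximation, phrased in terms of speeds and building on~\cite{RRBS}. We use their idea of first grouping the packages along a minimum spanning forest.

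Frugality has mostly been studied for set systems, where an agent is either hired or not~\cite{AT07,Tal,ESS,EGG}. Karlin, Kempe and Tamir~\cite{KKT} introduced the first-price benchmark and showed that square-root multipliers give nearly optimal path auctions. Our discounts and our lower bound both adapt their comparison of a short path with a long one. Eigenvector multipliers extend the approach to vertex covers, flows and cuts~\cite{KSM,CEGP}. These guarantees are competitive on each individual set system, whereas ours are tight in the worst case. Minooei and Swamy~\cite{MS} obtain simultaneous approximation and frugality guarantees for vertex cover with agents that own several vertices. Delivery poses different difficulties. The amount of work of an agent varies with her bid, the multiplier has to depend on what she does, and the routing problem is NP-hard.

\section{Preliminaries}\label{sec:prelim}

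\subparagraph{Mechanisms.}
On reported weights $w$, a mechanism $(A,P)$ outputs a solution $A(w)$ and pays $P_i(w)$ to agent $i$. The utility of an agent is her payment minus her true energy cost. The mechanism is \emph{truthful} if reporting the true weight maximizes utility whatever the others report. It satisfies \emph{voluntary participation} if a truthful agent never has negative utility. We write $(z,w_{-i})$ for $w$ with its $i$-th entry replaced by $z$.

\begin{theorem}[Myerson~\cite{Mye}, Archer and Tardos~\cite{AT01}]\label{th:AT}
Suppose that for all $i$ and $w_{-i}$ the function $z\mapsto d_i(A(z,w_{-i}))$ is nonincreasing and has a finite integral. Then the payments
\begin{equation}\label{eq:pay}
P_i(w)=w_i\,d_i(A(w))+\int_{w_i}^\infty d_i(A(z,w_{-i}))\,dz
\end{equation}
yield a truthful mechanism with voluntary participation.
\end{theorem}

\subparagraph{Benchmarks.}
In a first-price auction, agent $i$ submits a \emph{tariff} $\beta_i$, where $\beta_i(d)$ is her price for traveling a distance $d$. We allow every subadditive function with $\beta_i(0)=0$ and $\beta_i(d)\ge w_id$. This includes linear bids and fixed fees. The price of a solution is $\beta(x)=\sum_i\beta_i(d_i(x))$. The tariffs are \emph{competitive} if every agent is unused in some solution of minimum price. This is the tightness condition of~\cite{KKT}: an agent violating it could add a small fee and still be hired.

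\begin{definition}[Benchmarks]\mbox{}
\begin{itemize}
\item $\SEC(w)$ is the minimum energy of a solution that uses no agent of a fixed optimal solution, or $\infty$ if there is none. Our results hold for every choice of the optimal solution.
\item $\EQ(w)$ is the infimum of $\min_x\beta(x)$ over all competitive tariffs.
\item $\RES(w)$ is the minimum of $\sum_hw_hL_h$ over all \emph{allowances} $L_1,\dots,L_k$ such that for every agent $i$ there is a solution $x^i$ that does not use $i$ and has $d_h(x^i)\le L_h$ for all $h$.
\end{itemize}
\end{definition}

On the monopoly-free single-package instances of~\cite{BGP}, the two best single-agent solutions together cost at most $(3/\ln2)\OPT$, as shown there. On those instances, a bound in terms of $\RES$ is therefore a bound in terms of $\OPT$.

\begin{theorem}\label{th:bench}
On every instance, $\OPT\le\RES\le25\,\EQ\le25\,\SEC$.
\end{theorem}

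\begin{proof}
The first inequality is immediate. For the last, assume $\SEC<\infty$. Let the agents of the optimal solution charge their energy plus a fixed nonnegative fee if used, and let the others charge their energy. The fee vectors for which the optimal solution remains cheapest form a nonempty compact set. Choose one of maximum sum. No single fee can be raised, so the tariffs are competitive. The solution defining $\SEC$ pays no fee, so the minimum price is at most $\SEC$.

For the middle inequality, fix competitive tariffs. Let $x$ be a cheapest solution and $x^i$ a cheapest solution not using $i$. In each of these solutions every used agent moves some package. Link each agent to the packages she moves, and call the connected components that contain packages \emph{teams}. Teams operate independently of each other, and the walks of a team form a connected subgraph of $G$.

Let $i$ be used in $x$, with team $T_i$. Let $\cH_i$ be the set of teams of $x^i$ that share a package with $T_i$. Let $\cN_i$ be the set of teams of $x$ that share a package with a team of $\cH_i$, so that $T_i\in\cN_i$. Write $\rho_i$ for the price of the teams $\cN_i$ in $x$.

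The price of the teams $\cH_i$ in $x^i$ is at most $2\rho_i$. Indeed, we could drop them from $x^i$, let the teams $\cN_i$ deliver their packages and retrace their walks, and then run the rest of $x^i$. By subadditivity this adds at most $2\rho_i$ to the price, and $x^i$ is cheapest. Hence the walks of $\cN_i$ and $\cH_i$ have total energy at most $3\rho_i$. They form a connected subgraph $W_i$, because teams sharing a package both visit its source.

Scan the agents used in $x$ by nonincreasing $\rho_i$, and select $i$ if $\cN_i$ is disjoint from $\cN_c$ for all previously selected $c$. Then $\sum_{c\text{ selected}}\rho_c\le\beta(x)$. Attach each scanned agent $i$ to a selected $c$ with $\cN_i\cap\cN_c\ne\emptyset$ and $\rho_i\le\rho_c$, attaching selected agents to themselves. Let $h_c$ be a lightest agent among those that occur in $\cN_i$ or $\cH_i$ for some $i$ attached to $c$. For every such $i$, the graph $W_i$ meets $W_c$ and has length at most $3\rho_c/w_{h_c}$.

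Start with the allowances $d_h(x)$, which cover the absence of any agent not used in $x$. Now suppose that an agent $i$ attached to $c$ is absent. We first deliver the packages of $T_i$ by closed walks, and then run the other teams of $x$.
\begin{itemize}
\item If $i\ne h_c$, then $h_c$ starts in $W_{i'}$ for some $i'$ attached to $c$. She walks around $W_{i'}\cup W_c\cup W_i$ and makes a round trip from source to target for each package of $T_i$. An additional allowance of $(18+2)\rho_c/w_{h_c}$ suffices for all such $i$.
\item If $i=h_c$, the teams $\cH_i$ deliver the packages and retrace their walks. The additional allowances cost at most $4\rho_c$. This case occurs at most once for each $c$.
\end{itemize}
Altogether $\RES\le\beta(x)+24\sum_c\rho_c\le25\beta(x)$.
\end{proof}

\subparagraph{Collaboration and bundles.}
Our mechanism makes no use of handovers. This is justified by the following result.

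\begin{theorem}[\cite{STACS}; see also Theorem~2 in~\cite{BGP}]\label{th:boc}
Every instance has a solution of energy at most $2\,\OPT$ in which each package is carried directly by one agent and all agents return to their starting nodes.
\end{theorem}

Next we group the packages as in~\cite{ELZ}. Take the complete graph on the packages and an extra root. The edge $jj'$ has length $\dist(s_j,s_{j'})$, and the edge from the root to $j$ has length $\min_i\dist(p_i,s_j)$. Compute a minimum spanning tree, and assign each subtree hanging from the root to an agent who realizes its root edge. The packages assigned to one agent, if there are any, form a \emph{bundle} $a$, whose \emph{anchor} is the starting node of that agent. Let $\B$ be the set of bundles. Then $|\B|\le\mu$.

Let $\lambda_a$ be the length of the tree edges of $a$, including its root edges, plus $\sum_{j\in a}\dist(s_j,t_j)$. Any agent standing at the anchor can deliver the bundle by a closed walk of length $2\lambda_a$. We choose the unit of length so that all $\lambda_a\ge1$. Represent each bundle $a$ by a new vertex, joined to its anchor by an edge of length $\lambda_a$, and let $\delta$ be the distance in the extended graph. For $S\subseteq\B$, let $\tour_h(S)$ be the length of a shortest closed walk in this graph through $p_h$ and all of $S$.

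\begin{lemma}[cf.\ Lemma~4.4 in~\cite{ELZ}]\label{lem:bundle}
If a solution of energy $R$ uses only agents from a set $I$, then there is a partition $(S_h)_{h\in I}$ of $\B$ with $\sum_hw_h\tour_h(S_h)\le18R$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{th:boc} to the agents in $I$ to get a solution $x$ of energy at most $2R$. Give each bundle to a lightest agent who carries one of its packages in $x$. Every source of $a$ is within distance $2\lambda_a$ of the vertex $a$, so $\tour_h(S_h)\le d_h(x)+4\sum_{a\in S_h}\lambda_a$.

For $y\ge0$, consider the bundles given to agents of weight above $y$, and let $J$ be the set of their packages. All of $J$ is carried in $x$ by agents of weight above $y$. Let $D_y$ be the total distance that agents of weight above $y$ travel in $x$. The tree edges of these bundles form a minimum spanning tree on $J$ and the root. Shortcutting the walks gives another spanning tree, so these edges have length at most $D_y$. By unit capacity, also $\sum_{j\in J}\dist(s_j,t_j)\le D_y$. Integrating over $y$ gives $\sum_hw_h\sum_{a\in S_h}\lambda_a\le2\cost(x,w)$. The total is thus at most $9\cost(x,w)$.
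\end{proof}

Bundling also preserves the benchmark $\RES$ up to a constant factor.

\begin{lemma}\label{lem:reserve}
There are numbers $L_h\ge0$ with $\sum_hw_hL_h\le40\,\RES$ such that for every agent $i$ there is a partition $(S_h^i)_{h\ne i}$ of $\B$ with $\tour_h(S^i_h)\le L_h$ for all $h\neq i$.
\end{lemma}

\begin{proof}
Let $L^*_h$ and $x^i$ attain $\RES$. Link agents $h$ and $h'$ if $\dist(p_h,p_{h'})\le L_h^*+L_{h'}^*$. In each connected component $Q$, call one lightest agent the \emph{leader}. Consecutive carriers of a package in $x^i$ visit a common node. So do its first carriers in $x^i$ and in $x^{i'}$. Hence all carriers of a package, in all these solutions, lie in one component.

On each component $Q$ with leader $q$, run the part of $x^q$ that belongs to $Q$. This is a solution of energy at most $\RES$ that uses no leader. Lemma~\ref{lem:bundle} turns it into a partition $(S_h)$ of $\B$ among the non-leaders. For these agents set $L_h=\tour_h(S_h)$. For the leader $q$ of $Q$ set
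\[
L_q=4\sum_{h\in Q}L^*_h+\sum_{h\in Q\setminus\{q\}}L_h .
\]
The absence of a leader requires no change. If a non-leader $i\in Q$ is absent, then $q$ takes over $S_i$, which is possible because $\dist(p_q,p_i)\le2\sum_{h\in Q}L_h^*$. Since leaders are lightest, $\sum_hw_hL_h\le(18+4+18)\RES$.
\end{proof}

\section{A Truthful Mechanism with Discounts}\label{sec:mech}

Fix a rational $\theta\in(0,1/2]$, and put $\gamma=\theta/2$ and $K=16$. We write $X\lesssim Y$ for $X\le2^{\bigO(1/\theta)}Y$.

\subparagraph{Main algorithmic issue.}
Suppose that many bundles lie together, each with its own local agent, and that the only competitor is one distant agent. An energy-optimal mechanism pays \emph{each} local agent the cost of the competitor's whole trip. To avoid this, we treat a trip to a cluster of $N$ bundles as if it were $N^\theta$ times cheaper. The scheme has two steps:
\begin{enumerate}
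\item Build a hierarchy of clusters without looking at the weights.
\item Minimize the discounted cost exactly over routes that follow the hierarchy.
\end{enumerate}
Following a hierarchy lengthens routes by more than a constant factor, so we need one whose loss on a cluster is small compared with the discount of that cluster. Moreover, an agent receives different discounts for different trips, so the VCG argument used in~\cite{BGP} does not give truthfulness. We prove instead that the discounted cost is submodular. This property will also control the payments.

\subsection{A hierarchy of clusters}

Hierarchies in which small sets meet few clusters are familiar from universal Steiner trees~\cite{JLNRS}. The version we need is stated in terms of cluster sizes.

Let $L_{\max}=2\mu\max_{i,a}\delta(p_i,a)$, which bounds every $\tour_h(S)$. Let $\Lambda$ be the least integer with $K^{\Lambda-2}\ge L_{\max}$. It is polynomial in the input size.

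\begin{lemma}\label{lem:hier}
One can compute in polynomial time partitions $\cP_0,\dots,\cP_\Lambda$ of $\B$, each refining the next, such that $\cP_0$ consists of singletons, $\cP_{\Lambda-1}=\cP_\Lambda=\{\B\}$, and the clusters of $\cP_\ell$ have diameter at most $K^\ell$. Writing $C_\ell(a)$ for the cluster of $a$ in $\cP_\ell$, the following holds for every $\ell<\Lambda$ and every nonempty $X\subseteq\B$ of diameter at most $K^\ell$.
\begin{enumerate}
\item[(a)] Some $a\in X$ has $|C_{\ell+1}(a)|\ge|X|$.
\item[(b)] For every $g\ge1$, the bundles $a\in X$ with $|C_{\ell+1}(a)|\le g\,|C_\ell(a)|$ lie in at most $g+1$ clusters of $\cP_{\ell+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\cP_\ell$, put $r=K^\ell$ and let $B(a)$ be the set of bundles within distance $2r$ of $a$. Scan the bundles by nonincreasing $|B(a)|$. Make a bundle a \emph{seed} if its distance to all earlier seeds exceeds $7r$. A cluster $D\in\cP_\ell$ is \emph{tied} to a seed $z$ if it meets $B(z)$. If a set of diameter at most $r$ meets a cluster tied to $z$ and a cluster tied to $z'$, then $\delta(z,z')\le7r$, so $z=z'$. In particular, a cluster is tied to at most one seed.

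Assign every tied cluster to its seed. For an untied cluster $D$, take $a\in D$ with maximum $|B(a)|$ and assign $D$ to a seed $z$ with $\delta(a,z)\le7r$ and $|B(z)|\ge|B(a)|$. The clusters assigned to one seed $z$ are merged into a cluster of $\cP_{\ell+1}$. It contains $B(z)$ and lies within distance $8r$ of $z$, so its diameter is at most $Kr$. For $\ell\ge\Lambda-2$ there is only one seed.

Let $M\ge|X|$ be the total size of the clusters of $\cP_\ell$ that meet $X$. They all lie in $B(a)$ for every $a\in X$. So an untied cluster that meets $X$ is merged into a cluster of size at least $M$, while the tied ones all go to the same seed. Thus all clusters of $\cP_{\ell+1}$ that meet $X$, with at most one exception, have size at least $M$.

This proves (a), since $X$ either meets a non-exceptional cluster or is contained in the exceptional one. Each non-exceptional cluster counted in (b) contains a cluster of $\cP_\ell$ that meets $X$ and has size at least $M/g$. There are at most $g$ of those.
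\end{proof}

We regard the hierarchy as a rooted tree. Its \emph{nodes} are the clusters, where equal sets on different levels count as different nodes, and its leaves are the bundles. A node $C$ on level $\ell$ has \emph{width} $\Delta(C)=K^\ell$. The widths along any downward path from $C$ sum to at most $2\Delta(C)$. Agent $i$ is \emph{close} to $C$ if $\delta(p_i,a)\le\Delta(C)$ for some $a\in C$. She is then close to all ancestors of $C$, and every agent is close to the root.

For $S\subseteq C$, let $\spn(C,S)$ be the total width of the nodes in the subtree of $C$, including $C$, that meet $S$. It measures the length of a route that starts at $C$ and follows the tree to all of $S$.

\begin{lemma}\label{lem:stretch}
If $S\subseteq C$ lies on a closed walk of length at most $L$, where $L>0$, then
\[
\spn(C,S)\lesssim(\Delta(C)+L)\,|C|^\gamma .
\]
\end{lemma}

\begin{proof}
Let $N=|C|$ and $q=\lceil2/\gamma\rceil$, and let $\ell$ be at most the level of $C$. We claim that a set $X\subseteq C$ of diameter at most $K^{\ell-q}$ meets at most $2qN^{1/q}$ nodes on level $\ell$. If $\ell<q$, then $|X|\le1$. Otherwise each $a\in X$ has a level $\ell'\in\{\ell-q,\dots,\ell-1\}$ with $|C_{\ell'+1}(a)|\le N^{1/q}|C_{\ell'}(a)|$. By Lemma~\ref{lem:hier}(b), $X$ is covered by at most $q(N^{1/q}+1)$ nodes on levels up to $\ell$, which proves the claim.

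Cutting the walk into pieces, we see that $S$ meets at most $2qN^{1/q}\lceil LK^{q-\ell}\rceil$ nodes on level $\ell$. It also meets at most $N$ of them. We sum the widths over three ranges of levels.
\begin{itemize}
\item The levels with $K^\ell\le L/N$ contribute at most $2L$ in total.
\item At most $q+1+\log_KN$ levels have $L/N<K^\ell<K^qL$. Each contributes at most $4qN^{1/q}K^qL$.
\item The levels with $K^\ell\ge K^qL$ contribute at most $4qN^{1/q}\Delta(C)$ in total.
\end{itemize}
Since $\log_KN\le qN^{1/q}$, the sum is $\bigO(q^2K^q)\,N^{2/q}(\Delta(C)+L)$.
\end{proof}

The next lemma finds good places for an agent to enter the tree.

\begin{lemma}\label{lem:entry}
Let $h$ be an agent and $0\le L\le L_{\max}$. The set $X=\{a\in\B:\delta(p_h,a)\le L/2\}$ can be partitioned into nonempty sets $X_E\subseteq E$, indexed by nodes $E$ to which $h$ is close and which have $\Delta(E)\ge L$, such that
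\[
\sum_E\Delta(E)\left(\frac{|X_E|}{|E|}\right)^{\gamma}\lesssim L .
\]
\end{lemma}

\begin{proof}
Assume $X\ne\emptyset$, so that $L\ge2$. Let $\ell\le\Lambda-2$ be least with $K^\ell\ge L$, and let $g=(2K)^{1/\gamma}$. For $a\in X$, take the least $s\ge0$ with $|C_{\ell+s+2}(a)|\le g\,|C_{\ell+s+1}(a)|$. It exists because $\cP_{\Lambda-1}=\cP_\Lambda$. Put $a$ into $X_E$ for $E=C_{\ell+s+2}(a)$. Then $L\le\Delta(E)\le K^{s+3}L$, and $h$ is close to $E$.

The diameter of $X$ is at most $K^\ell$. By Lemma~\ref{lem:hier}(b), each value of $s$ yields at most $g+1$ nodes $E$. By Lemma~\ref{lem:hier}(a), some $a\in X_E$ has $|C_{\ell+1}(a)|\ge|X_E|$, and then $|E|\ge g^s|X_E|$ by the minimality of $s$. The sum is therefore at most $\sum_{s\ge0}(g+1)K^{s+3}L\,(2K)^{-s}=2(g+1)K^3L$.
\end{proof}

\subsection{The mechanism}

\subparagraph{Jobs and discounts.}
The \emph{class} of a node $C$ is $\sigma(C)=\lfloor\log_2|C|\rfloor$, and its \emph{discount} is $b(C)=2^{\lfloor\theta\sigma(C)\rfloor}$. Discounts do not decrease towards the root, and $|C|^\theta/4\le b(C)\le|C|^\theta$.

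A \emph{job} is a triple $(i,C,Y)$ in which agent $i$ is close to the node $C$ and $\emptyset\ne Y\subseteq C$. Its \emph{score} is
\[
w_i\cdot\spn(C,Y)/b(C).
\]
For a nonempty set $I$ of agents and $S\subseteq\B$, let $F_I(S)$ be the minimum total score of jobs of agents in $I$ whose bundle sets partition $S$. We write $F$ if $I$ contains all agents, and $F_{-i}$ if it contains all but $i$. The function $f_i=F_{\{i\}}/w_i$ does not depend on the weights. It is strictly increasing under inclusion, because removing a bundle from a job removes a leaf from its span.

It is convenient to describe jobs by the nodes they occupy. Let $u_I(C)$ be the least weight of an agent in $I$ close to $C$, divided by $b(C)$, or $\infty$ if there is no such agent. This value does not increase towards the root. For a set $U$ of nodes and $D\in U$, let $\mathrm{top}_U(D)$ be the highest node of the connected component of $U$ that contains $D$. Define
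\[
\Phi_I(U)=\sum_{D\in U}\Delta(D)\,u_I(\mathrm{top}_U(D)).
\]

\begin{lemma}\label{lem:submod}
$F_I(S)$ is the minimum of $\Phi_I(U)$ over all node sets $U$ that contain the leaves $S$, and a minimizer can be computed in polynomial time. Both $\Phi_I$ and $F_I$ are submodular.
\end{lemma}

\begin{proof}
Given jobs for $S$, let $U$ consist of all nodes counted in their spans. If $D$ is counted for $(i,C,Y)$, then $\mathrm{top}_U(D)$ is $C$ or an ancestor of $C$, so $u_I(\mathrm{top}_U(D))\le w_i/b(C)$. Hence $\Phi_I(U)$ is at most the total score. Conversely, let $\Phi_I(U)<\infty$. Each component of $U$ with a leaf in $S$ gives a job: take its highest node, a lightest agent of $I$ close to that node, and its leaves in $S$. These jobs have total score at most $\Phi_I(U)$.

A minimizer is found by dynamic programming over the tree. The state at a node records whether its parent is in $U$ and, if so, which ancestor is the top of the parent's component.

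We check $\Phi_I(U\cup U')+\Phi_I(U\cap U')\le\Phi_I(U)+\Phi_I(U')$ for each node $D$ separately. If $D$ lies in only one of the sets, its top can only move up in the union. If $D$ lies in both, its top in $U\cap U'$ is the lower of its two tops, and its top in $U\cup U'$ is at least as high as the higher one. Finally, if $U$ and $U'$ are minimizers for $S$ and $S'$, then their union and intersection are feasible for $S\cup S'$ and $S\cap S'$. So $F_I$ is submodular.
\end{proof}

\subparagraph{Routes.}
Place each node of the hierarchy at the anchor of one of its bundles. For agent $i$, form a tree rooted at $p_i$ by joining each node $D$ to $p_i$ if $i$ is close to $D$, and to its parent otherwise. The edges are realized by shortest paths in $G$. To deliver a set $S$ of bundles, agent $i$ walks around the smallest subtree that contains $p_i$ and the leaves $S$, traversing each edge twice. At each leaf $a$ she performs the closed walk of length $2\lambda_a$ that delivers $a$. Let $\route_i(S)$ be the total distance. This function is independent of the weights, nondecreasing and subadditive.

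\begin{algorithm}[ht]
\caption{$A^\theta$}
\textbf{Input:} a delivery instance and reported weights $w$.
\begin{enumerate}
\item Compute the bundles and the hierarchy.
\item With $I$ the set of all agents, minimize $\Phi_I(U)$ over the node sets $U$ that contain all leaves.
\item Turn each component of $U$ into a job $(i,C,Y)$. Here $C$ is its highest node, $Y$ is its set of bundles, and $i$ is a lightest agent close to $C$.
\item Let $S_i$ be the union of the bundle sets of the jobs of $i$. Agent $i$ delivers $S_i$ along her route.
\end{enumerate}
\end{algorithm}

Every component in Step~3 contains a bundle, since otherwise deleting it would decrease $\Phi_I$. The mechanism is $A^\theta$ together with the payments~\eqref{eq:pay}.

\subsection{Truthfulness and energy}

We first show that the jobs of an agent do not interact when bundles are taken away from her.

\begin{lemma}\label{lem:split}
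The output satisfies $\sum_iw_if_i(S_i)=F(\B)$. Moreover, if $(i,C_1,Y_1),\dots,(i,C_p,Y_p)$ are the jobs of agent $i$, then for every $S\subseteq S_i$,
\[
f_i(S)=\sum_{r=1}^pf_i(S\cap Y_r)\qquad\text{and}\qquad\route_i(S)\le64\sum_{r=1}^pb(C_r)\,f_i(S\cap Y_r).
\]
\end{lemma}

\begin{proof}
Let $U_i$ be the union of the components given to $i$, and write $\phi_i=\Phi_{\{i\}}/w_i$. Then
\[
F(\B)\le\sum_iw_if_i(S_i)\le\sum_iw_i\phi_i(U_i)=F(\B).
\]
This proves the first claim and shows that $\phi_i(U_i)=f_i(S_i)$.

Let $U'$ be a minimizer for $f_i(S)$. As $\phi_i(U_i\cup U')\ge\phi_i(U_i)$, submodularity gives $\phi_i(U_i\cap U')\le\phi_i(U')$. So we may assume $U'\subseteq U_i$. If $U'_r$ is the part of $U'$ in the $r$-th component of $U_i$, then
\[
f_i(S)=\sum_r\phi_i(U'_r)\ge\sum_rf_i(S\cap Y_r)\ge f_i(S).
\]
Equality holds throughout. In particular, $f_i(S\cap Y_r)$ is attained by jobs whose nodes lie in the subtree of $C_r$, and hence have discount at most $b(C_r)$.

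By subadditivity of $\route_i$, it remains to show $\route_i(Y)\le4K\,\spn(C,Y)$ for every job $(i,C,Y)$. The route visits only nodes counted in the span, and the edge by which it reaches a node $D$ has length at most $K\Delta(D)$. For $a\in Y$, let $D_a$ be the highest node in the subtree of $C$ that equals $\{a\}$ as a set. If $D_a=C$, then $\lambda_a\le\delta(p_i,a)\le\Delta(D_a)$. Otherwise the parent of $D_a$ contains another bundle $a'$, and $\lambda_a\le\delta(a,a')\le K\Delta(D_a)$. The nodes $D_a$ are distinct. So the edges and the deliveries each contribute at most $2K\,\spn(C,Y)$.
\end{proof}

Fix an agent $i$ and the other reports, and put $H(S)=F_{-i}(\B\setminus S)$. This function is finite and submodular. By Lemma~\ref{lem:split}, the set $S_i(z)$ which $i$ receives on report $z$ minimizes
\begin{equation}\label{eq:param}
z\,f_i(S)+H(S).
\end{equation}
The next lemma is the usual comparative statics argument for submodular functions~\cite{Top}.

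\begin{lemma}\label{lem:mono}
If $S$ minimizes~\eqref{eq:param} for $z$ and $S'$ minimizes it for $z'>z$, then $S'\subseteq S$.
\end{lemma}

\begin{proof}
Compare $S$ with $S\cup S'$ at $z$, and $S'$ with $S\cap S'$ at $z'$. Adding the two inequalities and using the submodularity of $H$, and then that of $f_i$, we get
\[
z'\bigl(f_i(S')-f_i(S\cap S')\bigr)\le z\bigl(f_i(S\cup S')-f_i(S)\bigr)\le z\bigl(f_i(S')-f_i(S\cap S')\bigr).
\]
Since $f_i$ is strictly increasing, $S'=S\cap S'$.
\end{proof}

\begin{theorem}\label{th:truthful}
Algorithm $A^\theta$ with the payments~\eqref{eq:pay} is a deterministic polynomial-time truthful mechanism with voluntary participation. Its energy is at most $2^{\bigO(1/\theta)}\mu^\theta\,\OPT$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mono}, $\route_i(S_i(z))$ is nonincreasing in $z$. It vanishes for large $z$, because $H(\emptyset)$ is finite. So Theorem~\ref{th:AT} applies.

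The solution is computed in polynomial time by Lemmas~\ref{lem:hier} and~\ref{lem:submod}. For the payments, consider the minimum of~\eqref{eq:param} as a function of $z$. It is concave and piecewise linear. By Lemma~\ref{lem:mono} it has at most $\mu+1$ pieces, and $S_i(z)$ is constant in the interior of each. A run of the dynamic program at $z$ gives a supporting line. Start with the line at $w_i$ and the horizontal line $H(\emptyset)$, and repeatedly evaluate at the intersection of two consecutive known lines~\cite{ES}. Each evaluation finds a breakpoint or a new line. After $\bigO(\mu)$ evaluations we know all pieces, and hence the integral in~\eqref{eq:pay}.

For the energy, let $(S^*_h)$ be the partition that Lemma~\ref{lem:bundle} gives for an optimal solution. Apply Lemma~\ref{lem:entry} to $h$ and $L=\tour_h(S_h^*)$, and note that $S_h^*\subseteq X$. Using the jobs $(h,E,S^*_h\cap X_E)$ with nonempty bundle sets, Lemma~\ref{lem:stretch} gives
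\[
f_h(S^*_h)\lesssim\sum_E\Delta(E)\,|E|^{\gamma-\theta}=\sum_E\Delta(E)\,|E|^{-\gamma}\lesssim\tour_h(S^*_h).
\]
Consequently,
\begin{equation}\label{eq:score}
F(\B)\lesssim\OPT.
\end{equation}
By Lemma~\ref{lem:split}, the energy is at most $64\mu^\theta F(\B)$.
\end{proof}

\section{Many Packages and Frugality}

\subsection{The payments of the mechanism}\label{sec:upper}

Under VCG, an agent is paid at most the cost of replacing her. We need such a bound separately for different parts of her work, because they carry different discounts.

\begin{lemma}\label{lem:replace}
Let $Y$ be the union of the bundle sets of some of the jobs given to agent $i$, and let $S(z)=S_i(\max\{z,w_i\})$. Then
\[
\int_0^\infty f_i(S(z)\cap Y)\,dz\le F_{-i}(Y).
\]
\end{lemma}

\begin{proof}
Let $S_i=Z_0\supsetneq Z_1\supsetneq\dots\supsetneq Z_p=\emptyset$ be the values of $S(z)$. Let $z_r\ge w_i$ be the point where $Z_{r-1}$ changes to $Z_r$, and put $Y_r=Z_r\cap Y$. By continuity, $Z_{r-1}$ minimizes~\eqref{eq:param} at $z_r$. Compare it with the set obtained by removing $R=Y_{r-1}\setminus Y_r$. By Lemma~\ref{lem:split}, the removal lowers $f_i$ by $f_i(Y_{r-1})-f_i(Y_r)$. Therefore
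\begin{align*}
z_r\bigl(f_i(Y_{r-1})-f_i(Y_r)\bigr)&\le F_{-i}\bigl((\B\setminus Z_{r-1})\cup R\bigr)-F_{-i}(\B\setminus Z_{r-1})\\
&\le F_{-i}(Y\setminus Y_r)-F_{-i}(Y\setminus Y_{r-1}).
\end{align*}
The second step uses submodularity and $Y\setminus Y_{r-1}\subseteq\B\setminus Z_{r-1}$. Summed over $r$, the left side is the integral and the right side is $F_{-i}(Y)$.
\end{proof}

\subparagraph{Contracts.}
A node has at most one child of its own class. The nodes of one class therefore split into maximal vertical paths, which we call \emph{chains}. Nodes on different chains of the same class are disjoint sets, and the discount is constant along a chain.

We combine all jobs of one agent $i$ whose nodes lie on one chain into a \emph{contract} $(i,C,Y)$, where $C$ is the highest of their nodes and $Y$ is the union of their bundle sets. Different contracts have disjoint sets $Y$. By~\eqref{eq:pay} and Lemmas~\ref{lem:split} and~\ref{lem:replace},
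\begin{equation}\label{eq:contracts}
\sum_iP_i\le64\sum_{\text{contracts }(i,C,Y)}b(C)\,F_{-i}(Y).
\end{equation}
A contract is \emph{leading} if it contains the highest job on its chain.

\begin{theorem}\label{th:frugal}
The mechanism of Theorem~\ref{th:truthful} pays at most $2^{\bigO(1/\theta)}\mu^{1-\theta}\,\RES$ in total. In particular, for $\theta=1/2$ its frugality ratio is $\bigO(\sqrt\mu)$ with respect to each of $\RES$, $\EQ$ and $\SEC$.
\end{theorem}

\begin{proof}
We bound the right side of~\eqref{eq:contracts}.

\emph{Non-leading contracts} can be taken over by another winner. Let $(i,C,Y)$ be such a contract, and let $(h,C^*,Y^*)$ be the next job above $C$ on the chain. Then $h\ne i$, and $w_h\le w_i$ because $i$ is close to $C^*$. Every node counted in $\spn(C^*,Y)$ lies on the chain or is counted for a job of the contract. So the job $(h,C^*,Y)$ shows that $F_{-i}(Y)$ is at most $2w_h\Delta(C^*)/b(C^*)$ plus the total score of the jobs of the contract. The first term is at most twice the score of $(h,C^*,Y^*)$, and different contracts have different next jobs. By~\eqref{eq:score}, the non-leading contracts contribute at most
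\[
3\mu^\theta F(\B)\lesssim\mu^\theta\,\OPT\le\mu^{1-\theta}\,\RES .
\]

\emph{Leading contracts} are taken over by the reserve. Let $L_h$ and $S_h^i$ be as in Lemma~\ref{lem:reserve}, where we may assume $L_h\le L_{\max}$, and put $S_i^i=\emptyset$. For each $h$, apply Lemma~\ref{lem:entry} with $L=L_h$. The resulting sets $X_E$ cover $S_h^i$ for every $i$. Hence each contract $(i,C,Y)$ satisfies
\begin{equation}\label{eq:backup}
F_{-i}(Y)\le\sum_hw_h\sum_E\frac{\spn(E,\,Y\cap S^i_h\cap X_E)}{b(E)},
\end{equation}
where $E$ ranges over the nodes chosen for $h$. Fix $h$ and $E$, and put $N=|E|$ and $M=|X_E|\ge1$. We claim that
\begin{equation}\label{eq:charge}
\sum_{\text{leading }(i,C,Y)}\frac{b(C)}{b(E)}\,\spn(E,\,Y\cap S^i_h\cap X_E)\lesssim\mu^{1-\theta}\,\Delta(E)\left(\frac MN\right)^\gamma .
\end{equation}
Only contracts whose set $Y$ meets $X_E$ matter. There are at most $M$ of them, and in each the node $C$ is an ancestor or a descendant of $E$. Each set $Y\cap S_h^i\cap X_E$ lies on a closed walk of length at most $L_h\le\Delta(E)$.

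First consider the contracts in which $C$ is $E$ or an ancestor of $E$. There is at most one in each class, so their discounts sum to $\bigO(\mu^\theta/\theta)$. By Lemma~\ref{lem:stretch}, each span is $\lesssim\Delta(E)N^\gamma$. Their contribution is thus $\lesssim\mu^\theta\Delta(E)N^{-\gamma}$, which is within the bound~\eqref{eq:charge}.

Now consider those in which $C$ is a proper descendant of $E$. The path from $E$ to $C$ has total width at most $2\Delta(E)$. Applying Lemma~\ref{lem:stretch} to $C$, we see that the span is $\lesssim\Delta(E)|C|^\gamma$. The nodes of the leading contracts of class $\sigma$ are disjoint, so at most $\min\{M,N2^{-\sigma}\}$ of them occur. With $\kappa=\theta+\gamma\le3/4$, their contribution is
\[
\lesssim\frac{\Delta(E)}{N^\theta}\sum_{\sigma\ge0}2^{\kappa\sigma}\min\{M,N2^{-\sigma}\}
\lesssim\frac{\Delta(E)}{N^\theta}\,M^{1-\kappa}N^\kappa
=N^{1-\theta}\Delta(E)\left(\frac MN\right)^{1-\kappa}.
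\]
In the middle step we summed the two geometric series on either side of $2^\sigma=N/M$. Since $M\le N\le\mu$ and $1-\kappa\ge1/4\ge\gamma$, this proves~\eqref{eq:charge}.

Finally, multiply~\eqref{eq:backup} by $b(C)$ and sum over the leading contracts. By~\eqref{eq:charge} and Lemma~\ref{lem:entry}, the result is $\lesssim\mu^{1-\theta}\sum_hw_hL_h\le40\mu^{1-\theta}\,\RES$. The statement about $\EQ$ and $\SEC$ follows from Theorem~\ref{th:bench}.
\end{proof}

\subsection{A matching lower bound}\label{sec:lower}

We adapt the two-path argument of~\cite{KKT}. The role of the single edge is played by a distant agent, and that of the long path by many local agents. The mechanism may be randomized, in which case truthfulness and voluntary participation are required only in expectation.

\begin{theorem}\label{th:lower}
For every $\mu\ge9$ there is an instance on a path, with $\mu$ packages and $\mu+1$ agents, for which the following holds. Suppose that a truthful mechanism with voluntary participation has expected total payment at most $\varphi\,\SEC(w)$ for all $w$. Then $\varphi\ge\sqrt\mu/12$. If in addition its expected energy is at most $\alpha\,\OPT(w)$ for all $w$, then $\alpha\varphi\ge\mu/84$.
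\end{theorem}

\begin{proof}
We may assume $\varphi\le\mu$. Write $d_i(w)$ and $P_i(w)$ for expected values. All $P_i(w)$ are nonnegative. An agent of weight $w_i$ could report $z\ge w_i$ and would then be paid at least $z\,d_i(z,w_{-i})$. Truthfulness therefore gives
\begin{equation}\label{eq:rent}
P_i(w)\ge(z-w_i)\,d_i(z,w_{-i}).
\end{equation}

Let $\varepsilon=\mu^{-2}$ and $\eta=\mu^{-5}$. The nodes of the path are the points $-1$, $s_j=(j-1)/\mu$ and $t_j=s_j+\eta$ of the real line, for $j=1,\dots,\mu$. Agent $0$ starts at $-1$, and the \emph{local} agent $j$ starts at $s_j$. Agent $0$ can deliver everything by traveling a distance of at most $2$. For a parameter $c\in[1/\mu,1/3]$, consider three kinds of weight vectors.
\begin{itemize}
\item In $w$, agent $0$ has weight $1$ and all local agents have weight $\varepsilon/\eta$.
\item In $w^j$, the weight of agent $j$ is raised to $c/\eta$.
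\item In $\hat w^j$, in addition, the weight of agent $0$ is lowered to $\varepsilon/3$.
\end{itemize}
In each case, the local agents can deliver their own packages with total energy at most $c+\mu\varepsilon\le2c<1$. So no optimum for $w$ or $w^j$ uses agent $0$, and $\SEC(w),\SEC(w^j)\le2$. Under $\hat w^j$, agent $0$ delivers everything for less than $\varepsilon$, while any move of a local agent costs at least $\varepsilon$. So every optimum uses only agent $0$, and $\SEC(\hat w^j)\le2c$.

On input $w^j$, some agent moves package $j$ away from $s_j$. A local agent other than $j$ would spend energy at least $\mu^2$ to get there. The expected energy is at most the expected payment, which is at most $2\mu$, so this has probability at most $1/3$. Hence $d_j(w^j)\ge\eta/3$ or $d_0(w^j)\ge1/3$. We distinguish two cases.
\begin{enumerate}
\item If $d_j(w^j)\ge\eta/3$ for all $j$, apply~\eqref{eq:rent} at $w$ to all local agents. This gives $2\varphi\ge\mu(c-\varepsilon)/3\ge\mu c/6$, so $\varphi\ge\mu c/12$.
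\item If $d_0(w^j)\ge1/3$ for some $j$, apply~\eqref{eq:rent} at $\hat w^j$ to agent $0$. This gives $2c\varphi\ge(1-\varepsilon/3)/3\ge1/4$, so $\varphi\ge1/(8c)$. Moreover, the expected energy on $w^j$ is at least $1/3$, so $\alpha\ge1/(6c)$.
\end{enumerate}
For $c=1/\sqrt\mu$, both cases give $\varphi\ge\sqrt\mu/12$. This also proves the second claim when $\alpha>\mu/7$. Otherwise choose $c=1/(7\alpha)$. The second case is then impossible, and the first gives $\alpha\varphi\ge\mu/84$.
\end{proof}

\section{Conclusion and open questions}

For unit-capacity agents with private weights, the best worst-case frugality ratio of truthful delivery is $\Theta(\sqrt{\min\{k,m\}})$, and a deterministic polynomial-time mechanism attains it. Reaching this ratio forces a loss of the same order in energy. Varying the discount gives the optimal trade-off for every fixed rational exponent $\theta\in(0,1/2]$.

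Our constants grow like $2^{\bigO(1/\theta)}$. Taking $\theta$ of order $1/\sqrt{\log\mu}$ gives approximation ratio $2^{\bigO(\sqrt{\log\mu})}$, but our analysis does not reach the end of the trade-off at which the approximation ratio is constant. Two further questions seem natural. Can a polynomial-time mechanism come close to the best frugality ratio of \emph{each} network, as is possible for paths and flows~\cite{KKT,KSM,CEGP}? And does the square-root bound persist when agents can carry several packages at once?

\end{document}
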